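# Capping Water at Every Data Center: Tight Online Bounds for Networks of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—Drought is local, so an operator may face a separate water cap at each of $N$ data centers. We determine how closely an online load balancer can meet all these caps over $K$ slots when workloads and water efficiencies are arbitrary and no work may be dropped. We assume that gateways make convex decisions and interact only through the caps, and we measure each site's water in units of its peak consumption per slot. If some offline schedule meets the caps and never runs a deficit above $B$, where $1\le B\le K/16$, then for $N\ge2$ the optimal worst-case overshoot is
$$\Theta\Big(\min\big\{\sqrt{KB}\,(\ln N)^{1/4},\ K^{2/3}B^{1/3}\big\}\Big).$$
The overshoot therefore has a bound that does not depend on the number of caps. An explicit algorithm, TRAIL, keeps both the overshoot and the normalized cost gap to that schedule within $6K^{2/3}B^{1/3}$, without a Slater condition. The standard deficit-queue algorithm can overshoot by $\Omega(K)$ with $O(K^4)$ sites. We also find the optimal rate with forecasts. Finally, we show nonconstructively that when gateways reach only nearby sites in the plane, $N$ can be replaced by the local density of sites.

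**Index Terms**—Data center, Geographical load balancing, Long-term constraints, Online algorithms, Water footprint.

## 1 Introduction

Water saved in one region does not relieve a drought in another. Islam, Ren, Quan, Shakir and Vasilakos [1] proposed WATCH, which caps the long-term water use of data centers by moving work to where it currently needs little water. Their guarantee holds for arbitrary inputs and concerns one aggregate cap. They also describe a version with one cap per data center, and they observe in simulations that the aggregate cap is still met as data centers are added. We ask whether *every* local cap can be nearly met, however large the network is.

**Arbitrary dynamics.** Offline feasibility alone cannot ensure sublinear overshoot [4]; see also [3]. The usual remedy, adopted in [1], is a benchmark that balances its budget every $T$ slots [2]. We use the more general benchmark of [4]: any schedule, chosen with complete information, whose deficit never exceeds $B$.

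**Limitations of existing guarantees.** With $N$ caps, the quadratic Lyapunov analysis gives an overshoot that grows as $\sqrt N$. Exponential weights give $O(\sqrt{KB\ln N})$, the best general bound we know. Both bounds become vacuous on large networks, and Section 4.3 shows that the algorithms themselves fail there.

**Our results.** We consider *separable* networks, in which each gateway chooses from its own convex set of decisions. Water at a site is measured relative to its consumption when it receives the peak load of all gateways that reach it. Define
$$F(\lambda)=\min\big\{\sqrt{KB}\,\lambda^{1/4},\ K^{2/3}B^{1/3}\big\}.$$
For $N\ge2$ and $1\le B\le K/16$, we prove the following.

- **An algorithm for any network size.** TRAIL has overshoot $O(F(\ln N))$. With $\ln(NK/B)$ in place of $\ln N$, it bounds the overshoot and the cost gap together (Theorem 1).
- **A matching lower bound.** The order $F(\ln N)$ is optimal, even on bounded-degree networks where efficiencies vary by a factor of at most two. We also determine the optimal order with a forecast of up to $K/16$ slots (Theorem 2).
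- **The role of geography.** Suppose each cell of a planar grid holds at most $\nu\ge2$ sites, and each gateway reaches only mutually adjacent cells. Then the optimal overshoot is $\Theta(F(\ln\nu))$, with no limit on $N$ (Theorem 3). This upper bound is nonconstructive and ignores cost.

To sum up, an offline deficit of $bK$ leads to a worst-case online overshoot of order $b^{1/3}K$ over all separable networks, and $b^{1/2}K$ over geographic ones of bounded density. Attaining the first rate takes $N$ exponential in $b^{-2/3}$. Our upper bounds do not cover binding server limits shared by several gateways, which the model of [1] permits.

## 2 Background

Let $w_i(t)$ be the water used at site $i$ in slot $t$. Let $z_i(t)$ be its reference budget, so that its cap is $\sum_{t=1}^K z_i(t)$. Both lie in $[0,1]$. The *excess* is $y_i(t)=w_i(t)-z_i(t)$.

- **Overshoot.** The overshoot of a schedule is $\max_i[\sum_t y_i(t)]^+$.
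- **Burst.** The deficit queues of a schedule are $q(0)=0$ and $q(t)=[q(t-1)+y(t)]^+$. Its *burst* is $\max_{i,t}q_i(t)$, which equals the largest total excess of one site over an interval.

For $s\le t$ we have, coordinatewise,
$$\sum_{t'=s+1}^{t}y(t')\le q(t)-q(s).\tag{1}$$

A schedule that balances every frame of $T$ slots has burst at most $T$. Indeed, an interval meets at most two frames partially, and each contributes at most $T/2$. Our results thus apply to the lookahead benchmark of [1], [2] with $B=T$.

**TABLE 1.** Main notation.

| Notation | Description |
|---|---|
| $N$, $K$ | Numbers of sites and slots |
| $B$ | Bound on the burst of the offline schedule |
| $W$ | Number of visible slots, including the current one |
| $a_{ij}$ | Weight of gateway $j$ at site $i$ |
| $X_j(t)$ | Decisions available to gateway $j$ |
| $L$, $M$ | Frame length and number of frames |

## 3 Water Capping at Every Data Center

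This section presents the model, the algorithm and its guarantee.

### 3.1 General approach

We combine two mechanisms.

- **Planning in hindsight.** After each frame, a central planner computes a schedule that should have been used in that frame.
- **Tracking at the gateways.** Each gateway tries to repay the difference between its own past decisions and its part of the plan.

The queues are kept at the gateways. A site then sees a weighted average of tracking errors, each bounded independently of $N$.

### 3.2 Model

**Network.** A network has $N$ sites, finitely many gateways, and fixed weights $a_{ij}\ge0$ satisfying
$$\sum_j a_{ij}\le1\qquad(i=0,1,\dots,N).\tag{2}$$
Index $0$ stands for cost. Gateway $j$ *reaches* site $i\ge1$ if $a_{ij}>0$. No degree bound is assumed.

**Input.** The input in slot $t$ consists of $z(t)$ and, for each gateway, a nonempty compact convex set
$$X_j(t)\subseteq\{(x_0,\dots,x_N)\in[0,1]^{N+1}:\ x_1+\dots+x_N\le1\}.$$

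**Cost and water.** A schedule selects $x_j(t)\in X_j(t)$ for all $j$ and $t$. It incurs
$$g(t)=\sum_j a_{0j}x_{j0}(t),\qquad w_i(t)=\sum_j a_{ij}x_{ji}(t).$$
Its cost is $\sum_t g(t)\in[0,K]$.

**Load balancing.** Suppose gateway $j$ must split a load of at most $\bar\lambda_j$ among its sites and sizes its own server pool at each. Suppose also that a unit of load uses at most $\bar\epsilon_i$ water at site $i$. Let $\Gamma_i$ be the sum of $\bar\lambda_j$ over the gateways that can use $i$, and measure water at $i$ in units of $\bar\epsilon_i\Gamma_i$. Set $a_{ij}=\bar\lambda_j/\Gamma_i$ for these gateways, and let $x_{ji}$ be the water that $j$ causes at $i$, divided by $\bar\epsilon_i\bar\lambda_j$.

This fits our model when a gateway's decisions form a compact convex set on which water is affine and cost is continuous and convex. We normalize cost by its peak and allow it to be overstated, which makes $X_j(t)$ convex.

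### 3.3 Problem formulation

An input is *$B$-admissible* if it has a schedule with zero overshoot and burst at most $B$. An algorithm knows the network, $K$ and $B$. In slot $t$ it sees the input through slot $t+W-1$. Unless stated otherwise, $W=1$.

We seek
$$\mathcal D(N,K,B,W)=\sup_{\text{networks}}\ \inf_{\text{algorithms}}\ \sup_{B\text{-admissible inputs}}\mathbb E[\text{overshoot}],$$
where networks have at most $N$ sites and algorithms may be randomized.

### 3.4 TRAIL

**Main challenge.** Long frames make tracking hard, because the plan arrives late. Short frames make planning hard, because each frame can add $B$ to a site's deficit.

**Solution.** TRAIL (TRAcking a hIndsight pLan) uses a planner whose error depends on $B$ and the number of frames, but not on their length. Split time into $M=\lceil K/L\rceil$ frames of length $L$, the last possibly shorter. For a schedule of one frame, write $G$ for its cost and $Y\in\mathbb R^N$ for its total excess. Given $0<R\le K$, put
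$$\Lambda=\ln\big(2N(1+K/R)\big),\qquad \eta=\frac1B\sqrt{\frac{\Lambda}{M}},\qquad \Phi(Q)=\frac RN\sum_{i=1}^N e^{\eta Q_i}.$$

**Algorithm 1** TRAIL

Start with $Q_0=0\in\mathbb R^N$ and $v_j(0)=0\in\mathbb R^{N+1}$. For $h=1,\dots,M$:

1. In each slot $t$ of frame $h$, gateway $j$ chooses $x_j(t)\in X_j(t)$ minimizing $v_j(h-1)\cdot x$.
2. After the frame, compute a plan $\hat x$ for it, with cost $G_h$ and excess $Y_h$.
   - If $M<4\Lambda$, minimize $G$ subject to $Y\le B\mathbf 1$.
   - Otherwise, minimize $G+\Phi(Q_{h-1}+Y-\eta B^2\mathbf 1)$, and set $Q_h=Q_{h-1}+Y_h-\eta B^2\mathbf 1$.
3. Set $v_j(h)=\big[v_j(h-1)+\sum_{t\in\text{frame }h}(x_j(t)-\hat x_j(t))\big]^+$.

Each slot requires one linear optimization per gateway, and each frame requires one convex program.

**Analysis.** We first bound the tracking error by Blackwell's argument [6].

**Lemma 1.** *Whatever rule selects $\hat x_j(t)\in X_j(t)$ in Step 2, the cost and each site's total water exceed those of the plan by at most $\sqrt{3KL}$.*

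*Proof.* Let $e_j(h)$ be the sum in Step 3, and let $L_h$ be the length of frame $h$. Step 1 gives $v_j(h-1)\cdot e_j(h)\le0$. Each $X_j(t)$ has Euclidean diameter at most $\sqrt3$, so
$$\|v_j(h)\|_2^2\le\|v_j(h-1)\|_2^2+3L_h^2.$$
Hence $\|v_j(M)\|_2\le\sqrt{3KL}$. Also $\sum_h e_j(h)\le v_j(M)$ coordinatewise. Multiply coordinate $i$ by $a_{ij}$, sum over $j$, and use (2). ■

**Theorem 1.** *Let $1\le B\le K$, and let $x^*$ be any schedule with burst at most $B$.*

**a.** *For every $L$, the plan has cost at most $\operatorname{cost}(x^*)+R$ and overshoot at most $B\min\{M,2\sqrt{M\Lambda}\}$.*

**b.** *With $L=\lceil B\min\{\Lambda^{1/2},(K/B)^{1/3}\}\rceil$, TRAIL satisfies*
$$\text{overshoot}\le6F(\Lambda),\qquad \text{cost}\le\operatorname{cost}(x^*)+R+3F(\Lambda).$$

*Proof.* Let $G_h^*$ and $Y_h^*$ be the cost and excess of $x^*$ in frame $h$. Let $q_h\in[0,B]^N$ be its queue vector after that frame. By (1), $Y_h^*\le q_h-q_{h-1}$.

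**a.** If $M<4\Lambda$, then $x^*$ is feasible in Step 2. So $G_h\le G_h^*$, and the overshoot is at most $BM\le2B\sqrt{M\Lambda}$.

Now suppose $M\ge4\Lambda$, so that $\eta B\le1/2$. Put $p_h=\nabla\Phi(Q_h)\ge0$. First-order optimality in Step 2 gives
$$G_h+p_h\cdot Y_h\le G_h^*+p_h\cdot(q_h-q_{h-1}).\tag{3}$$
Consider the potential
$$\Psi_h=\frac RN\sum_i e^{\eta Q_{h,i}}(1-\eta q_{h,i}).$$
Fix $i$, and write $\alpha=\eta Y_{h,i}-\eta^2B^2$ and $\beta=\eta q_{h-1,i}\in[0,\eta B]$. Since $\ln(1-\beta)\ge-\beta-\beta^2$, we have $e^{-\alpha}(1-\beta)\ge1-\alpha-\beta-\beta^2$. Therefore
$$1-\eta q_{h,i}-e^{-\alpha}(1-\beta)\le\eta\,(Y_{h,i}-q_{h,i}+q_{h-1,i}).$$
Multiply by $(R/N)e^{\eta Q_{h,i}}$, sum over $i$, and apply (3). This gives $\Psi_h-\Psi_{h-1}\le G_h^*-G_h$. As $\Psi_0=R$,
$$\sum_hG_h+\Psi_M\le\operatorname{cost}(x^*)+R\le K+R.$$
For every $i$ we have $\Psi_M\ge\frac{R}{2N}e^{\eta Q_{M,i}}>0$. The cost bound follows, and so does $Q_{M,i}\le\Lambda/\eta$. Thus
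$$\sum_hY_{h,i}\le\Lambda/\eta+\eta B^2M=2B\sqrt{M\Lambda}\le BM.$$

**b.** Let $\tau=\min\{\Lambda^{1/2},(K/B)^{1/3}\}\ge1$. Then $F(\Lambda)=\sqrt{KB\tau}$, $L\le2B\tau$ and $M\le2K/(B\tau)$. If $\tau^2=\Lambda$, then $2B\sqrt{M\Lambda}\le\sqrt8\,F(\Lambda)$. Otherwise $BM\le2K/\tau=2F(\Lambda)$. Lemma 1 adds at most $\sqrt6\,F(\Lambda)$ to both cost and overshoot. ■

Taking $R=K$ gives overshoot at most $6F(\ln4N)$. Taking $R=B$ bounds both the overshoot and the cost gap by $6F(\ln(4NK/B))\le6K^{2/3}B^{1/3}$.

## 4 Performance Limits

We now show that these overshoot rates cannot be improved, even if cost is ignored.

**Theorem 2.** *For $N\ge2$ and $1\le B,W\le K/16$,*
$$\mathcal D(N,K,B,W)=\Theta\left(\min\left\{\sqrt{KB}(\ln N)^{1/4},\ K^{2/3}B^{1/3},\ B\sqrt{\frac{K\ln N}{W}},\ \frac{KB}{W}\right\}\right),\tag{4}$$
*with absolute constants. In particular, $\mathcal D(N,K,B,1)=\Theta(F(\ln N))$.*

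*The lower bound holds with zero costs, constant reference budgets, at most two sites per gateway and $O(1)$ gateways per site. The water used per unit of load depends only on the site and the slot, and lies in $[1/2,1]$.*

### 4.1 Setup

We place the sites on an $n$-dimensional cube and let the relative water efficiency in each direction follow a random walk. The offline schedule's deviations in the $n$ directions largely cancel at every site. The online errors add up at some site.

**Parameters.** Let $n_0=\Theta(\ln N)$ be the largest integer with $n_02^{n_0}\le N$. For this construction, set
$$n=\Big\lfloor\min\Big\{n_0,\Big(\frac K{16B}\Big)^{2/3},\frac K{16W}\Big\}\Big\rfloor,\quad L=\lceil B\sqrt n\rceil,\quad M=\Big\lfloor\frac K{3L+W}\Big\rfloor.$$
Then $n\ge1$ and $n(3L+W)\le6Bn^{3/2}+nW\le K$, so $M\ge n$.

**Network.** We use the existence of bounded-degree expanders [15] in the following form. There is an absolute integer $\Delta\ge1$ such that, for every $n$, some multigraph on $\{1,\dots,n\}$ has degrees at most $\Delta$ and at least $\min\{|U|,n-|U|\}$ edges leaving each vertex set $U$. By max-flow min-cut, every zero-sum vector with entries in $[-\theta,\theta]$ is the net inflow of a flow of size at most $\theta$ on each edge.

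The sites are the pairs $(s,k)\in\{\pm1\}^n\times\{1,\dots,n\}$. Sites with the same $s$ form a *hub*. There are three kinds of gateway.

- A *cube gateway* joins $(s,k)$ to $(s',k)$, where $s'$ is $s$ with coordinate $k$ flipped.
- *Hub gateways* form a copy of the expander within each hub.
- Each site has a *private gateway*, which reaches only that site.

All nonzero weights equal $a=1/(\Delta+2)$. We measure water in units of $a$, and give every site the reference budget $1/2$ per slot.

**Weather.** Let $\rho=1/(6\lceil\sqrt M\rceil)$. Independently for each $k$, set $m_{0,k}=0$ and $m_{h,k}=m_{h-1,k}+\rho\xi_{h,k}$. Here $\xi_{h,k}$ is a fresh fair sign if $|m_{h-1,k}|<1/3$, and is $0$ otherwise. These martingales stay in $[-1/3,1/3]$, and Chebyshev's inequality gives
$$\Pr(\xi_{h,k}=0)\le9M\rho^2\le1/4.\tag{5}$$

Fix $h$, and abbreviate $m_k=m_{h-1,k}$ and $\xi_k=\xi_{h,k}$. With $\varphi(x)=[1-|x|/(4\sqrt n)]^+$, define the following functions of $s$:
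$$A_k=\xi_k(s_k-m_k),\quad S=\sum_kA_k,\quad b_k=A_k\,\varphi(S-A_k),\quad u_h=\frac1n\sum_kb_k.$$
We have $|b_k|\le|A_k|\le4/3$ and $|x\varphi(x)|\le\sqrt n$. Since $\varphi$ is $1/(4\sqrt n)$-Lipschitz, every $s$ satisfies
$$|u_h(s)|\le\frac1n\Big(|S\varphi(S)|+\frac{\sum_kA_k^2}{4\sqrt n}\Big)\le\frac{3}{2\sqrt n}.\tag{6}$$

**Workloads.** The input has $M$ phases. Phase $h$ starts with $L$ pairs, each a cube slot followed by a hub slot. It continues with $W$ waiting slots and ends with $L$ settling slots. Slots left after phase $M$ are waiting slots. Unless specified below, loads are zero and a unit of load uses one unit of water.

- *Cube slot.* A unit of load at $(s,k)$ uses $\frac34(1-m_ks_k)\in[1/2,1]$ water. Each cube gateway has load $8\gamma/3$, where $\gamma=3/(16\Delta)$. It chooses $r\in[-1,1]$ and sends the fraction $(1+rs_k)/2$ to its endpoint $(s,k)$. This uses $\gamma(1-m_ks_k)+\gamma r(s_k-m_k)$ water there. The private load uses $\frac12-\gamma(1-m_ks_k)$ water, so the excess is
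$$\gamma\,r\,(s_k-m_k).\tag{7}$$
Both endpoints share $r$, so as a function of $s$ it does not depend on $s_k$.
- *Hub slot.* Each hub gateway has load $1/\Delta$. A site of expander degree $d$ has private load $\frac12-\frac d{2\Delta}$. The excesses in a hub always sum to zero. By the flow property, every zero-sum vector with entries at most $1/(2\Delta)$ in absolute value is attainable.
- *Waiting slot.* Private loads are $1/2$, so all excesses vanish.
- *Settling slot.* The private load at $(s,k)$ is $\frac12+\gamma u_h(s)$.

All loads lie in $[0,1]$.

### 4.2 Results

*Proof of Theorem 2.*

**Upper bounds.** Theorem 1b with $R=K$ gives the first two terms of (4). With frames of length $W$, the plan can be computed at the start of each frame and executed directly. Theorem 1a then gives the other two terms.

**Every constructed input is admissible.** In cube slots, the offline schedule chooses $r=-\xi_k\varphi(S-A_k)$. This does not depend on $s_k$, and it yields excess $-\gamma b_k$. In hub slots, the schedule realizes the excesses $\gamma(b_k-u_h)$. These sum to zero over the hub and have absolute value at most $8\gamma/3=1/(2\Delta)$.

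Each pair of slots thus gives excess $-\gamma u_h(s)$ at every site of hub $s$. The settling slots bring the total back to zero, so all caps are met. By (6), all partial sums have absolute value at most $\gamma(3B+4/3)$. In the original units, the burst is at most $2a\gamma(3B+4/3)\le B$.

**Every online algorithm overshoots.** For the analysis, draw a hub $\sigma$ whose coordinates, given the walks, are independent with means $m_{M,k}$. Given the walks through step $h-1$, these coordinates are independent with means $m_{h-1,k}$. We compute the expected excess, averaged over the $n$ sites of hub $\sigma$.

The waiting slots hide $\xi_h$ throughout the cube slots of phase $h$. Condition on the earlier steps and on the algorithm's random bits. In (7), evaluated at $s=\sigma$, the value $r$ is then independent of $\sigma_k$. So cube slots contribute zero in expectation. Hub slots and waiting slots always contribute zero.

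It remains to consider settling slots. The variables $A_k(\sigma)$ are independent across $k$. The martingale property and (5) give
$$\mathbb EA_k(\sigma)=\rho\,\mathbb E\xi_k^2\in[3\rho/4,\rho],\qquad \mathbb EA_k(\sigma)^2\le\mathbb E(\sigma_k-m_k)^2\le1.$$
Since $n\le M$, we get $\mathbb E(S-A_k)^2\le n+n^2\rho^2\le2n$. Hence $\mathbb E\varphi(S-A_k)\ge1-\sqrt2/4\ge1/2$. Independence now yields
$$\mathbb Eu_h(\sigma)\ge\frac{3\rho}8\ge\frac1{32\sqrt M}.$$

There are $ML$ settling slots. The expected overshoot, in the original units, is therefore at least
$$\frac{a\gamma L\sqrt M}{32}=\Omega\Big(\min\big\{\sqrt{KB}\,n^{1/4},\ B\sqrt{nK/W}\big\}\Big).$$
Some fixed input is at least as hard as this random one.

Finally, $n$ has the order of $\ln N$, $(K/B)^{2/3}$ or $K/W$. Substitution gives six expressions, four of which are the terms of (4). The other two are $P_1^{3/4}P_2^{1/4}$ and $P_1^{1/2}P_2^{1/2}$, where $P_1=K^{2/3}B^{1/3}$ and $P_2=KB/W$. Both are at least $\min\{P_1,P_2\}$. ■

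By (4), even a perfect forecast leaves the order of the overshoot unchanged until its length exceeds $B\min\{\sqrt{\ln N},(K/B)^{1/3}\}$.

### 4.3 Comparison with queue-based algorithms

The per-site version of WATCH [1, Section 5.2] minimizes $Vg(t)+\sum_iq_i(t-1)w_i(t)$ in slot $t$, using its own deficit queues.

More generally, call two gateways adjacent if they share a site. Call an algorithm *local* if a gateway's decision in slot $t$ uses inputs only from gateways within $t-1$ hops and their sites. With zero costs, this includes every rule in which a gateway routes by the past deficits of its own sites. Exponential weights is one such rule.

**Proposition 1.** *The following hold with zero costs.*

**a.** *For $K=2^r+3$ with $r\ge2$, there is a $1$-admissible input on at most $2K^4$ sites on which WATCH overshoots by at least $K/17$, for every $V$.*

**b.** *For every $K$, there is a network on which every local algorithm has expected overshoot at least $K/4$ on some $0$-admissible input.*

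*Proof.* **a.** Take a complete 16-ary tree of height $r$. Each edge is a gateway, and each leaf has a private gateway. Use weights $1/17$ and measure water in units of $1/17$. Unspecified loads and budgets are zero.

In each of the first two slots, every leaf is forced to use one unit. Then stage $\ell=0,\dots,r-1$ lasts $2^\ell$ slots. During it, each gateway between heights $\ell$ and $\ell+1$ has unit load, which uses water $1$ at the child or $1/4$ at the parent. Sites at height $\ell$ have budget $1$ per slot. In the last two slots, the leaves have budget $1$. Serving all edge loads at the children meets every cap, with burst $2/17$ in the original units.

Under WATCH, suppose the children start stage $\ell$ with queue $2^{\ell+1}$, as the leaves do. At the start of each slot of the stage, their queues exceed $2^\ell$, while their parents' queues are below $4\cdot2^\ell$. So all load goes to the parents, which finish with queue $2^{\ell+2}$. The root overshoots by $2^{r+1}/17\ge K/17$.

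**b.** We use a standard high-girth argument (compare [16]). Take a 4-regular graph of girth above $2K$, with vertices as sites and edges as gateways. Set all weights and reference budgets to $1/4$, and let a unit of load use one unit of water before weighting.

If every edge has unit load in every slot, the average site uses $1/2$ per slot. Some site $i$ therefore has expected total excess at least $K/4$. Now remove the load from all edges with no endpoint within distance $K-1$ of $i$. By locality, the consumption at $i$ is unchanged. The loaded edges form a tree, and sending each load away from $i$ respects every budget in every slot. ■

## 5 Extension

We next treat geographic networks and two simpler variations.

### 5.1 Geographic networks

Latency limits confine a gateway to nearby sites. Call a network *$\nu$-geographic* if its sites can be placed in the cells of $\mathbb Z^2$ so that:

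- each cell holds at most $\nu$ sites;
- the cells of any two sites sharing a gateway differ by at most one in each coordinate.

**Theorem 3.** *Let $\nu\ge2$ and $1\le B\le K$. Every $\nu$-geographic network has a deterministic online algorithm with overshoot $O(F(\ln\nu))$ on all inputs that have a schedule of burst at most $B$. The constant is absolute. For $B\le K/16$, this order is optimal over such networks.*

*Proof.* The lower bound is Theorem 2 with $\nu$ sites in one cell.

If $\ln\nu\ge(K/B)^{2/3}$, the upper bound follows from Theorem 1. Otherwise take $L=\lceil B\sqrt{\ln2\nu}\rceil$, so that $M=\lceil K/L\rceil=O(K/L)$. By Lemma 1, it suffices to find a planner with overshoot $O(B\sqrt{M\ln\nu})$.

**Step 1: Reduction to a random target.** A planner maps each history ending with a complete frame to a schedule for that frame. The planners form a product of compact convex sets, and meeting the bound on one input is a closed condition. By compactness, it suffices to handle any finite set of inputs.

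The total excess of a site is affine in the planner. By the minimax theorem, we may therefore fix a joint distribution of the input and a site $I$, and need only bound $\mathbb E\sum_hY_{h,I}$.

Let $\mathcal F_h$ be generated by the input through frame $h$, with $\mathcal F_h=\mathcal F_M$ for $h>M$. Let $\pi_h$ be the law of $I$ given $\mathcal F_h$. In each slot of frame $h$, our planner minimizes $\sum_{i\ge1}\pi_h(i)a_{ij}x_{ji}$ for every gateway $j$. For each input, fix a schedule $x^*$ with burst at most $B$, and define $Y_h^*$ and $q_h$ as before.

**Step 2: Blurring the target.** Let $r\ge1$ be least with $2^r\ge M$. Put $C_0=I$. For $1\le\ell\le r$, put
$$\delta_\ell=2^{-\ell}B/L\le1/2,\qquad C_\ell=\operatorname{cell}(I)+\zeta_\ell.$$
The noises $\zeta_\ell\in\mathbb Z^2$ are independent of each other, of $I$ and of the input, with $\Pr(\zeta_\ell=v)\propto e^{-\delta_\ell\|v\|_1}$.

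Let $\kappa_\ell(\cdot\mid i)$ be the law of $C_{\ge\ell}=(C_\ell,\dots,C_r)$ given $I=i$. If $i$ and $i'$ share a gateway, their likelihood ratio lies between $e^{-4\delta_\ell}$ and $e^{4\delta_\ell}$. Thus, for $\ell\ge1$,
$$|\kappa_\ell(c\mid i')-\kappa_\ell(c\mid i)|\le13\,\delta_\ell\,\kappa_\ell(c\mid i).\tag{8}$$

Let $H_\ell(s)$ be the entropy of $C_\ell$ given $C_{>\ell}$ and $\mathcal F_s$. It is nonincreasing in $s$. The noise $\zeta_\ell$ has entropy $O(\ln(1/\delta_\ell))$. Given $C_{\ell+1}$, the variable $C_\ell$ is determined by two noises if $\ell\ge1$, and by one noise and an index within a cell if $\ell=0$. So $H_\ell(0)=O((\ell+1)\ln\nu)$ for $\ell<r$.

At level $\ell$, group the frames into blocks of $2^\ell$. The block containing frame $h$ ends at $h_\ell=2^\ell\lceil h/2^\ell\rceil$. For a block ending at $e$, set
$$\omega_\ell(e)=\min\Big\{2,\sqrt{2\big(H_\ell(e-2^\ell)-H_\ell(e)\big)}\Big\}.$$
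Let $U_\ell$ be the sum of $\omega_\ell$ over the blocks. Level $r$ has one block, and level $\ell<r$ has at most $2M/2^\ell$. By Cauchy–Schwarz,
$$\sum_{\ell=0}^rU_\ell\le2+\sum_{\ell<r}2\sqrt{M2^{-\ell}H_\ell(0)}=O(\sqrt{M\ln\nu}).\tag{9}$$

**Step 3: A slowly changing price.** Let $P_\ell^s(c_\ell\mid c_{>\ell})$ be the conditional law of $C_\ell$ given $C_{>\ell}$ and $\mathcal F_s$. For the analysis only, define the probability measure
$$\mu_h(c_0,\dots,c_r)=\prod_{\ell=0}^rP_\ell^{h_\ell}(c_\ell\mid c_{>\ell}).$$
Let $p_h$ be its marginal on $c_0$. Coarser levels of $\mu_h$ look further into the future.

Since $h=h_0\le h_1\le\dots\le h_r$, downward induction on $\ell$ and the tower property give
$$\mathbb E[\mu_h(c_{\ge\ell})\mid\mathcal F_s]=\Pr(C_{\ge\ell}=c_{\ge\ell}\mid\mathcal F_s)\qquad(s\le h_\ell).\tag{10}$$
In particular, $\mathbb E[p_h\mid\mathcal F_h]=\pi_h$. As $Y_h$ is $\mathcal F_h$-measurable, $\mathbb EY_{h,I}=\mathbb E[p_h\cdot Y_h]$.

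For $h_\ell-2^\ell\le s\le h_\ell$, define the signed measure
$$d_\ell^{h,s}(c_{\ge\ell})=\mu_h(c_{>\ell})\,(P_\ell^{h_\ell}-P_\ell^s)(c_\ell\mid c_{>\ell}).$$
By (10), Pinsker's inequality and Jensen's inequality,
$$\mathbb E\|d_\ell^{h,s}\|_1=\mathbb E\big\|(P_\ell^{h_\ell}-P_\ell^s)(\cdot\mid C_{>\ell})\big\|_1\le\omega_\ell(h_\ell).\tag{11}$$

Telescope the product $\mu_h-\mu_{h-1}$, changing factors from level $r$ downward. Level $\ell$ contributes only when $h$ begins a block, and then its term has norm $\|d_\ell^{h,h-1}\|_1$. Hence $\mathbb E\sum_{h\ge2}\|p_h-p_{h-1}\|_1\le\sum_\ell U_\ell$. Summation by parts gives
$$\mathbb E\sum_hp_h\cdot Y_h^*\le\mathbb E\sum_hp_h\cdot(q_h-q_{h-1})\le B+B\sum_\ell U_\ell.\tag{12}$$

**Step 4: The plan is nearly optimal at this price.** Telescope $\mu_h-\prod_\ell P_\ell^h$ in the same order, and take the marginal on $c_0$. The level-0 term vanishes. By Bayes' rule, $p_h$ vanishes outside the support of $\pi_h$. On that support, $p_h(i)=\pi_h(i)f(i)$, where
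$$f(i)=1+\sum_{\ell=1}^r\sum_c d_\ell^{h,h}(c)\,\frac{\kappa_\ell(c\mid i)}{\Pr(C_{\ge\ell}=c\mid\mathcal F_h)}\ \ge0.$$
The denominator equals $\sum_i\pi_h(i)\kappa_\ell(c\mid i)$. So (8) implies
$$\sum_i\pi_h(i)\max_{i'}|f(i)-f(i')|\le13\sum_{\ell\ge1}\delta_\ell\|d_\ell^{h,h}\|_1,\tag{13}$$
where $i'$ ranges over sites in the support that share a gateway with $i$.

Let $e_{ji}\in[-L,L]$ be the sum of $\hat x_{ji}-x^*_{ji}$ over frame $h$. The planner's choice gives $\sum_i\pi_h(i)a_{ij}e_{ji}\le0$ for each $j$. Gateways that reach no site in the support contribute nothing below. For every other gateway, choose such a site $i_j$. Since $f(i_j)\ge0$,
$$p_h\cdot(Y_h-Y_h^*)\le\sum_{j,i}\pi_h(i)a_{ij}\big(f(i)-f(i_j)\big)e_{ji}\le13L\sum_{\ell\ge1}\delta_\ell\|d_\ell^{h,h}\|_1,$$
by (2) and (13).

Take expectations, apply (11), and sum over $h$. A block has at most $2^\ell$ frames and $L\delta_\ell2^\ell=B$, so the sum is at most $13B\sum_\ell U_\ell$. Adding (12) and using (9), we obtain
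$$\mathbb E\sum_hY_{h,I}\le B+14B\sum_\ell U_\ell=O(B\sqrt{M\ln\nu}).\qquad■$$

### 5.2 Unknown burst

The overshoot bounds of Theorems 1b and 3 do not require $B$ in advance. Start with the guess $1$. Whenever the input through the current slot has no schedule within the guess, double it, up to $K$, and restart before acting.

The theorems apply to each run after padding it with empty slots. Each doubling multiplies $F$ by a factor between $2^{1/3}$ and $2^{1/2}$. The total overshoot is therefore within a constant factor of the bound for $B=\max\{1,B^*\}$, where $B^*$ is the least burst achievable with complete information.

### 5.3 Constant water efficiencies

The exponent $2/3$ requires efficiencies that vary in time. Suppose they are constant, and gateways only decide how to split their load. Then each gateway has routed the same total load as its plan. It can spend the next frame on a site to which it has so far sent no more than planned.

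Every tracking error then stays at most $L$. Using the first planning rule of Step 2, the overshoot is at most $BM+L$. For $L=\lceil\sqrt{KB}\rceil$, this is $O(\sqrt{KB})$ on every network.

## 6 Related Work

Sample-path guarantees against a lookahead benchmark come from Neely [2], and Islam et al. [1] applied this technique to water. Lim, Jung and Andrews [14] showed that Max-Weight queues in adversarial wireless networks can be exponential in the number of users.

The closest algorithmic work is the tracking method of Andrews and Zhang [5], extended by Liang and Modiano [4]. Replaying a hindsight solution is their idea. The bounded-queue benchmark and its reduction to windows appear in [4]. The algorithm there keeps a queue for each of finitely many network states, and its analysis treats $N$ as constant. Our tracker instead applies Blackwell approachability [6] at each gateway, with hindsight targets as in Bernstein and Shimkin [7].

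For one budget, Braverman et al. [8] obtained a $\sqrt{KT}$ dependence on the window length and proved a lower bound using a random walk. Their summation by parts, combined with the usual regret bound for exponential weights, gives the $O(\sqrt{KB\ln N})$ baseline quoted above. That baseline does not need separability. Our lower bound runs many walks at once and makes their effects cancel offline. The sequel [9] gives tight bounds against finite classes of experts whose cumulative spending stays near a plan. These papers, like [12] and [13], allow a null action that consumes nothing. No such action exists when all work must be served.

Exponential potentials are standard in online load balancing [10] and constrained online learning [11]. The proof of Theorem 3 builds on the entropy bound for the variation of a posterior martingale [17] and on chaining mutual information across scales [18].

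To sum up, we know of no earlier result giving the tight dependence on $N$ in Theorem 2, its saturation at $K^{2/3}B^{1/3}$, or the reduction to local density in Theorem 3.

## 7 Conclusion

For separable networks with arbitrary inputs, we determined up to constants how closely an online algorithm can meet a water cap at every data center. The optimal overshoot grows as the fourth root of $\ln N$ and then stops growing. In geographic networks, only the local density of sites matters. Two questions remain open: whether shared server limits can be handled with a small amount of spare capacity, and whether the bound of Theorem 3 can be attained efficiently.
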